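# Neural Networks with Complex Thresholds, Diophantine Equations and Minimal Realizations

Claude

*Autonomous unpublished manuscript*

The problem of finding the least number of neurons, or states, that represent a given single hidden layer scalar network exactly is investigated. As in the realization theory of Helmke and Williamson, thresholds may be complex. For the SiLU activation $x/(1+e^{-x})$, with rational input weights and algebraic output weights, the problem is shown to be undecidable, already along one fixed line of real analytic functions. Without input weights, the same is shown for elementary increasing sigmoids arbitrarily close to the standard one. For the standard sigmoid with input weights, the corresponding problem is decidable but NP-hard.

## 1 Introduction

Helmke and Williamson [8] embedded the networks

$$\phi(x)=\sum_{j=1}^n c_j\,\sigma(\beta_jx+a_j)+d \tag{1.1}$$

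into the larger class of matrix representations

$$\phi(x)=c\,\sigma(xE+A)\,b+d. \tag{1.2}$$

Real matrices have complex eigenvalues, so conjugate pairs of complex thresholds $a_j$ are an intrinsic part of their theory.

Their main theorem concerns $E=I$. Suppose that the translates of $\sigma$ and its derivatives by points of a region $\Omega\subset\mathbb C$ are linearly independent. Then, among realizations with spectrum in $\Omega$, minimality is decided by the Kalman rank conditions. They also ask in general how the least dimension can be computed, what the least dimension of a diagonalizable realization is, and when partial realizations exist (questions Q3–Q5 of [8]).

For real parameters the outlook is good. Minimal real $\tanh$ networks are unique up to signs and permutations [12], and they can be computed efficiently [4]. One might therefore expect that removing $\Omega$, or adding input weights, calls only for more bookkeeping. We show that either step can make the problem algorithmically unsolvable.

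### 1.1 What this paper is about

We work with the standard sigmoid, the sigmoid-weighted linear unit (SiLU, or Swish) [3], and a perturbed sigmoid:

$$s(x)=\frac1{1+e^{-x}},\qquad \rho(x)=x\,s(x),\qquad \sigma_m(x)=s(x)+x^2s'(mx). \tag{1.3}$$

The main result is theorem 6.1. For every recursively enumerable set $S\subset\mathbb N$ it gives a number $N$ and two $\rho$-networks $\phi,\chi$, real analytic on $\mathbb R$ and with thresholds in conjugate pairs, such that for $t\in\mathbb N$

$$\phi+t\chi\ \text{ can be written with }2N\text{ neurons}\iff t\in S.$$

For $t\notin S$ the lower bound holds against all complex parameters, and indeed against all realizations (1.2) with $EA=AE$.

Theorem 4.2 gives the same conclusion for $E=I$ and the sigmoid $\sigma_m$, for large $m$. This sigmoid satisfies the independence hypothesis of [8] on a strip. So outside $\Omega$ the rank conditions cannot in general be replaced by any algorithm that computes the least dimension. Theorem 4.3 treats partial realizations of bounded dimension, for a suitable exponential polynomial $\sigma$. Theorem 7.1 shows what remains computable.

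The mechanism is as follows. Adding $2\pi ik$ to a threshold leaves the poles of a neuron in place, but a polynomial factor in $\sigma$ records the integer $k$ in the residues. For $\sigma_m$ that factor is quadratic, and it produces quadratic Diophantine equations directly. For $\rho$ it is only linear, and products of integers have to be obtained from neurons that share poles.

## 2 Realizations and Networks

Throughout, $\sigma$ is meromorphic on $\mathbb C$ and real on $\mathbb R$. We write $\bar\psi(x)=\overline{\psi(\bar x)}$.

**Definition 2.1** *A* commuting $\sigma$-realization *of $\phi$ of dimension $n$ consists of commuting matrices $E,A\in\mathbb C^{n\times n}$, a column $b$, a row $c$ and a constant $d$ such that, on some real interval, the eigenvalues of $xE+A$ avoid the poles of $\sigma$ and (1.2) holds. The least such $n$ is denoted by $\delta^c_\sigma(\phi)$. The least $n$ with $E=I$ is the* $\sigma$-degree $\delta_\sigma(\phi)$.

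Split $\mathbb C^n$ into the joint generalized eigenspaces of $E$ and $A$, which we call *blocks*. On a block of dimension $\mu$ we have $E=\beta I+N_1$ and $A=aI+N_2$, with commuting nilpotent $N_1,N_2$. By Taylor's formula the block contributes

$$\sum_{l<\mu}\lambda_l(x)\,\sigma^{(l)}(\beta x+a) \tag{2.1}$$

to (1.2), where the $\lambda_l$ are polynomials. They are constant if $E=I$, and a block of dimension one is a single neuron. In particular (1.2) continues meromorphically to $\mathbb C$.

**Definition 2.2** *A network (1.1) is* explicit *if $d=0$, the $\beta_j$ are positive rationals, $a_j\in i\mathbb Q+\pi i\mathbb Q$, and the $c_j$ are real algebraic numbers. It is* self-conjugate *if $d$ is real and its neurons can be grouped into complex conjugate pairs.*

Explicit networks have finite descriptions, so they can be inputs to an algorithm. A self-conjugate network has a commuting realization of the same dimension by real matrices, built from $2\times2$ blocks.

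In theorems 4.2 and 6.1 the upper bounds are attained by self-conjugate networks, and the lower bounds hold for all complex realizations of the type considered. These theorems therefore apply equally to the number of neurons, to the dimension over $\mathbb R$, and to the dimension over $\mathbb C$.

## 3 Two Moment Equations

We use the Davis–Putnam–Robinson–Matiyasevich theorem [10]. It states that for every recursively enumerable $S\subset\mathbb N$ there is a polynomial $D\in\mathbb Z[X_0,\dots,X_e]$ such that $t\in\mathbb N$ lies in $S$ if and only if $D$ has an integer zero with $X_0=t$. Fix $S$ and $D$ from now on. The statements about undecidability follow by taking $S$ undecidable.

**Lemma 3.1** *There are distinct integers $r_1,\dots,r_n$ with the following property. For every integer $m\ge1$ there are nonzero real algebraic numbers $\gamma_1,\dots,\gamma_n$, and real algebraic numbers $u_0,u_1,v$, such that for every $t\in\mathbb N$ the equations*

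$$\sum_{j=1}^n\gamma_jk_j=u(t):=u_0+tu_1,\qquad \sum_{j=1}^n\gamma_jk_j^2=v \tag{3.1}$$

*satisfy the following.*

1. *They have a solution in integers $k_j\equiv r_j \pmod m$ if and only if $t\in S$.*
2. *If $m=1$ and they have a rational solution with squarefree denominators, then $t\in S$.*

**Proof** Let $\mathcal M$ be the set of monomials in $Y_0,\dots,Y_e$ of degree between $1$ and $\max(2,\deg D)$. Define the sets of polynomials

$$\mathcal F_0=\{f,\ f+g,\ f+1: f,g\in\mathcal M\},\qquad \mathcal F=\{\pm f,\ \pm2f: f\in\mathcal F_0\}.$$

Introduce an unknown $k_f$ for each $f\in\mathcal F$, and write $[k]=(k,k^2)$. Call an equation *paired* if it has the form $\sum_f\ell_f[k_f]=(\alpha+t\alpha',\alpha'')$ with rational coefficients.

First impose, for $f\in\mathcal F_0$, the paired equations

$$[k_{2f}]=3[k_f]+[k_{-f}],\qquad [k_{-2f}]=3[k_{-f}]+[k_f]. \tag{3.2}$$

They give $k_f(k_f+k_{-f})=0$ and $k_{-f}(k_f+k_{-f})=0$. Adding these yields $k_{-f}=-k_f$. Consequently

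$$[k_f]-[k_{-f}]=(2k_f,0),\qquad [k_f]+[k_{-f}]=(0,2k_f^2).$$

In the presence of (3.2), every rational affine equation in the $k_f$ with $f\in\mathcal F_0$ is therefore equivalent to a paired equation. The same holds for rational affine equations in their squares.

We may thus impose, for $f,g\in\mathcal M$,

$$k_{f+g}=k_f+k_g,\qquad k_{f+1}=k_f+1,$$

and, whenever $fg\in\mathcal M$,

$$k_{f+g}^2-k_f^2-k_g^2=k_{fg+1}^2-k_{fg}^2-1.$$

These force $k_{fg}=k_fk_g$. Hence $k_f=f(Y)$ for all $f\in\mathcal M$, where $Y$ now denotes the vector of values $k_{Y_0},\dots,k_{Y_e}$. Conversely, for any $Y$, the values $k_f=f(Y)$, $f\in\mathcal F$, solve all equations imposed so far.

Choose $y\in\mathbb Z^{e+1}$, independently of $m$, so that the numbers $r_f=f(y)$, $f\in\mathcal F$, are distinct. Finally impose

$$Y_0=y_0+mt,\qquad D\big((Y-y)/m\big)=0.$$

Both equations are affine in the $k_f$ with $f\in\mathcal M$.

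A solution with $k_f\equiv r_f \pmod m$ gives the integer zero $X=(Y-y)/m$ of $D$, with $X_0=t$. Conversely, such a zero gives the solution $k_f=f(y+mX)\equiv r_f$. If $m=1$ and all denominators are squarefree, then each $Y_l^2=k_{Y_l^2}$ has squarefree denominator. So $Y$ is integral and $t\in S$.

Now multiply the paired equations by real algebraic numbers that are linearly independent over $\mathbb Q$, and add them. The result has the form (3.1), and for rational unknowns it is equivalent to the whole system. Every unknown occurs in (3.2), so no $\gamma_j$ vanishes. ∎

We write $\gamma=\sum_j\gamma_j$.

## 4 Realizations without Input Weights

We first check that $\sigma_m$ is a sigmoid to which the theory of [8] applies.

**Lemma 4.1** *Let $m\ge16$. On $\mathbb R$ the function $\sigma_m$ increases strictly from $0$ to $1$, and $|\sigma_m-s|\le m^{-2}$. The functions $\sigma_m^{(l)}(x+a)$, with $l\ge0$ and $a\in\Omega=\{|\Im z|<\pi/m\}$, are linearly independent.*

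**Proof** On $\mathbb R$ we have $\frac14e^{-|x|}\le s'(x)\le e^{-|x|}$ and $|s''|\le s'$. Put $w=m|x|$. Then $|\sigma_m-s|\le m^{-2}w^2e^{-w}$, which gives the uniform bound and the limits. Since $2w+w^2<4e^{w/2}$,

$$|\sigma_m'-s'|\le m^{-1}(2w+w^2)e^{-w}<\tfrac4m e^{-w/2}\le\tfrac14e^{-|x|}.$$

Hence $\sigma_m'>0$.

The function $\sigma_m'$ is holomorphic in $\Omega$ and decays exponentially in closed substrips. Given a relation $\sum c_{jl}\sigma_m^{(l)}(x+a_j)=0$ with distinct $a_j\in\Omega$, differentiate it and take Fourier transforms. This gives

$$\widehat{\sigma_m'}(\xi)\sum c_{jl}(i\xi)^le^{ia_j\xi}=0.$$

As $\widehat{\sigma_m'}(0)=1$, the exponential polynomial vanishes near $0$. So all $c_{jl}$ are zero. ∎

In the terminology of [8], $\sigma_m$ is l.i. generating of every order on $\Omega$.

**Theorem 4.2 (The $\sigma$-degree is not computable)** *Let $n$ be as in lemma 3.1. For every sufficiently large integer $m$ there is a line of functions $\phi_t=\phi+t\chi$, real analytic on $\mathbb R$, with the following properties for $t\in\mathbb N$.*

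1. *$\phi_t$ is an explicit self-conjugate $\sigma_m$-network with unit input weights and at most $2n+4$ neurons, computable from $t$.*
2. *If $t\in S$, then $\phi_t$ is such a network with $2n$ neurons.*
3. *If $t\notin S$, then $\delta_{\sigma_m}(\phi_t)>2n$.*

**Proof** Take $m>4n$ so large that the $r_j$ are distinct modulo $m$, and apply lemma 3.1. Put $\omega=2\pi i/m$ and

$$\psi_t(z)=\sum_j\gamma_j\,s(z+\omega r_j)+\big(\gamma z^2+2\omega u(t)z+\omega^2v\big)s'(mz),$$

$$\phi_t(x)=\psi_t(x+i)+\bar\psi_t(x-i).$$

The poles of $\phi_t$ lie in $\pm i+\pi i\mathbb Q$, so none is real.

(Upper bounds) A finite sum $\sum_{k\in\mathbb Z}c_k\sigma_m(z+\omega k)$ equals $\psi_t(z)$ if three conditions hold:

- only the classes $r_j$ modulo $m$ occur;
- the weights in the class of $r_j$ add up to $\gamma_j$;
- $\sum c_kk=u(t)$ and $\sum c_kk^2=v$.

For $t\in S$, lemma 3.1 achieves this with $n$ terms. For arbitrary $t$, put weight $\gamma_j$ at $r_j$ for $j\ge2$, and solve a Vandermonde system for weights at $r_1$ and $r_1\pm m$. This proves 1 and 2.

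(Lower bound) Suppose that $\phi_t(x)=c\sigma_m(xI+A)b+d$ with dimension at most $2n$. Consider the meromorphic function

$$F(x)=c\,s(xI+A)\,b-\sum_j\gamma_j\big[s(x+i+\omega r_j)+s(x-i-\omega r_j)\big],$$

and let $T$ denote translation by $\omega$. Clearly $T^mF=F$.

By the realization identity and (2.1), $F$ is also a sum of $\omega$-periodic functions multiplied by polynomials of degree at most two. Thus $(T-1)^3F=0$. The greatest common divisor of $T^m-1$ and $(T-1)^3$ is $T-1$, so $TF=F$.

If $F$ had a pole, it would therefore have poles in at least $m$ classes modulo $2\pi i$. But its poles lie in at most $4n<m$ classes. Hence $F$ has no poles.

The $2n$ numbers $\pm(i+\omega r_j)$ are distinct modulo $2\pi i$, and $\gamma_j\neq0$. Each of their classes must then contain an eigenvalue of $A$. So $A$ has $2n$ simple eigenvalues $i+\omega k_j$ and $-i-\omega k_j'$, with $k_j\equiv k_j'\equiv r_j \pmod m$. Comparing residues shows that the corresponding output weights are $\gamma_j$, and so $F=0$.

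What remains of the realization identity is

$$Q(x)\,s'(m(x+i))+\tilde Q(x)\,s'(m(x-i))+d=0,$$

where $\tilde Q$ is a polynomial and

$$Q(x)=2\omega\Big(\sum\gamma_jk_j-u(t)\Big)(x+i)+\omega^2\Big(\sum\gamma_jk_j^2-v\Big).$$

The two factors $s'$ have disjoint infinite sets of poles, so $Q=0$. Thus (3.1) holds and $t\in S$. ∎

### 4.1 Partial Realizations

The least order of a linear system can be computed from an initial string of Markov parameters $cA^lb$. The next result shows that this fails once equally spaced samples of the impulse response are added to the data.

**Theorem 4.3** *Let $n$ be as in lemma 3.1. There are real algebraic numbers $g_0,g_1,g_2$, depending affinely on $t\in\mathbb N$, and fixed real algebraic numbers $h_1,\dots,h_{4n-1}$, such that*

$$cA^lb=g_l\quad(0\le l\le2),\qquad ce^{2\pi lA}b=h_l\quad(1\le l<4n) \tag{4.1}$$

*has a solution of dimension at most $2n$ if and only if $t\in S$. This holds over $\mathbb R$ and over $\mathbb C$.*

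**Proof** Apply lemma 3.1 with an $m$ modulo which the $r_j$ are distinct. For integer vectors $k\equiv k'\equiv r \pmod m$ put

$$H_{k,k'}(\tau)=\sum_j\gamma_j\Big[(1+i)e^{i(k_j+1/4)\tau/m}+(1-i)e^{-i(k'_j+1/4)\tau/m}\Big].$$

The numbers $h_l=H_{k,k'}(2\pi l)$, $l\ge0$, are real, algebraic and independent of $k,k'$. Set

$$g_0=2\gamma,\qquad g_1=-\frac2m\Big(u(t)+\frac\gamma4\Big),\qquad g_2=-\frac2{m^2}\Big(v+\frac{u(t)}2+\frac\gamma{16}\Big).$$

Separating real and imaginary parts shows that $H_{k,k'}^{(l)}(0)=g_l$ for $l=0,1,2$ if and only if both $k$ and $k'$ solve (3.1). For $t\in S$, take a solution $k$. Then $H_{k,k}$ is the impulse response of a real system of dimension $2n$ that satisfies (4.1).

Conversely, let (4.1) hold with dimension at most $2n$. The sequences $ce^{2\pi lA}b$ and $h_l$ satisfy linear recurrences of order at most $2n$ and agree for $0\le l<4n$. So they agree for all $l\ge0$. The second is a sum of $2n$ geometric sequences with distinct ratios and nonzero coefficients. These ratios are therefore the eigenvalues of $e^{2\pi A}$, and $ce^{\tau A}b=H_{k,k'}(\tau)$ for some $k,k'$. Hence $t\in S$. ∎

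**Remark** Take $\sigma(x)=x^2+\sum_{l=1}^{4n-1}e^{2\pi lx}$. Then

$$c\sigma(xI+A)b=(cb)x^2+2(cAb)x+cA^2b+\sum_l(ce^{2\pi lA}b)\,e^{2\pi lx}.$$

All such functions solve one constant coefficient differential equation of order $4n+2$. So (4.1) amounts to prescribing Taylor coefficients up to order $4n+1$. For this $\sigma$, question Q5 of [8] with the dimension bounded by $2n$ is undecidable.

## 5 Neurons and Arithmetic Progressions

We now allow input weights. Use the coordinate $y$ given by $x=i+2\pi iy$. A *progression* is a set $P=r+m\mathbb Z$ with $r,m\in\mathbb Q$ and $m>0$. A *centre* of $P$ is an element $k$ of $P+m/2$. The function

$$f_P(y)=\frac{2\pi i}m\,s\Big(\frac{2\pi i(y-k)}m\Big)=\frac{2\pi i/m}{1-e^{-2\pi i(y-r)/m}}$$

does not depend on the centre. Its poles are the points of $P$, and they are simple with residue $1$. A SiLU neuron does depend on the centre:

$$\rho\Big(\frac{x-i-2\pi ik}m\Big)=(y-k)f_P(y). \tag{5.1}$$

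Write $1_P$ for the indicator function of $P$ on $\mathbb Q$. Then

$$\sum c_j1_{P_j}=0\quad\Longrightarrow\quad\sum c_jf_{P_j}=0. \tag{5.2}$$

Indeed, for a common period $L$, the second sum is a rational function of $e^{2\pi iy/L}$. It has no poles on the Riemann sphere and vanishes at $0$.

**Definition 5.1** *A* decomposition *of a function $U$ on $\mathbb Q$ is a finite sum $U=\sum_jw_j1_{P_j}$ with constants $w_j$. If $U$ takes values in $\mathbb C^2$, a term $w1_P$ is* simple *when $w$ is a multiple of $(1,k)$ for a centre $k$ of $P$. Simple terms have* cost *one, and all other terms have cost two.*

For such a $\mathbb C^2$-valued $U$, with $w_j=(w_{j1},w_{j2})$, put

$$\psi_U(x)=\sum_j(w_{j1}y-w_{j2})f_{P_j}(y),\qquad \phi_U=\psi_U+\bar\psi_U.$$

By (5.2) these functions depend only on $U$. By (5.1) a simple term gives one neuron, and every term is a sum of two simple ones. So a decomposition of total cost $N$ gives a self-conjugate $\rho$-network for $\phi_U$ with $2N$ neurons. The converse also holds.

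**Lemma 5.2** *If $\delta^c_\rho(\phi_U)\le2N$, then $U$ has a decomposition of cost at most $N$.*

**Proof** The poles of $\psi_U$ lie in $\Lambda=i+2\pi i\mathbb Q$. Those of $\bar\psi_U$ lie in the disjoint set $\bar\Lambda$.

Take a commuting realization of dimension at most $2N$. A block with $\beta=0$ contributes a polynomial. A block with $\beta\ne0$ has its poles in the set

$$\{x:\beta x+a\in\pi i+2\pi i\mathbb Z\}.$$

This set either lies in $\Lambda$ or meets $\Lambda$ in at most one point. In the first case we say that the block belongs to $\Lambda$. No block belongs to both $\Lambda$ and $\bar\Lambda$. After conjugating the realization if necessary, the blocks belonging to $\Lambda$ therefore have total dimension at most $N$.

In the coordinate $y$, the set attached to the $j$-th such block is a progression $P_j$. By (2.1), the block contributes a sum of polynomials times the periodic functions $s^{(l)}(\beta x+a)$. Its residue at $y\in P_j$ is thus $R_j(y)$, for some polynomial $R_j$. For a block of dimension one, $R_j(y)$ is a multiple of $y-k$, where $k$ is the zero of $\beta x+a$. This zero is a centre of $P_j$.

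Comparing residues gives

$$U_1(y)\,y-U_2(y)=\sum_jR_j(y)1_{P_j}(y)$$

for all but finitely many $y\in\mathbb Q$. On each class modulo a common period, both sides are polynomials in $y$. Their coefficients agree, so

$$U=\sum_j\big(R_j'(0),-R_j(0)\big)1_{P_j}.$$

The cost of each term is at most the dimension of its block. ∎

A realization may use progressions much finer or much coarser than those visible in $U$. The next lemma removes them.

**Lemma 5.3** *Let $U$ vanish outside $\mathbb Z$ and have integer period $M$. Call the residue classes modulo divisors of $M$* admissible.

1. *Any decomposition of $U$ can be replaced by one with admissible progressions and no more terms.*
2. *If $U$ is $\mathbb C^2$-valued and has a decomposition of cost $N$, then $U$ is a linear combination of at most $N$ functions $(1,k)1_P$ with $P$ admissible and $k\in\frac12\mathbb Z$.*

**Proof** Choose a multiple $L$ of $M$ such that all the $P_j$ lie in $L^{-1}\mathbb Z$ and have period $L$. They become cosets of subgroups of the cyclic group $G=L^{-1}\mathbb Z/L\mathbb Z$. The function $U$ is supported on the subgroup $H=\mathbb Z/L\mathbb Z$.

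(Fine progressions) Fix a prime $p\mid L$. Write $G=G_p\times G'$, where $G_p$ is the $p$-primary part, and correspondingly $P_j=B_j\times P_j'$. The subgroups of $G_p$ form a chain. So each $B_j$ is of one of three kinds: it is contained in $H_p$ (*inner*), it is a subgroup properly containing $H_p$ (*large*), or it is disjoint from $H_p$ (*outer*).

Choose $g\in G_p\setminus H_p$ with $pg\in H_p$. Every large $B_j$ contains $g$. Since $U$ vanishes on $\{g\}\times G'$,

$$\sum_{j\text{ large}}w_j1_{P_j'}=-\sum_{j\text{ outer},\ g\in B_j}w_j1_{P'_j}. \tag{5.3}$$

The function $U$ is the sum of the inner terms and of $1_{H_p}$ times the left side of (5.3).

Delete all large and outer terms. In their place insert $1_{H_p}$ times whichever side of (5.3) has fewer terms. This inserts at most half as many terms as were deleted. The total cost therefore does not increase, even if every new term is charged two.

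Do this for each $p\mid L$ in turn. A step does not alter the components of a progression at the other primes, so at the end all progressions lie in $\mathbb Z$. A term still charged one is an original simple term. Its progression lies in $\mathbb Z$, so its centre lies in $\frac12\mathbb Z$. For part 2, split each term charged two along the vectors $(1,0)$ and $(1,1)$.

(Coarse progressions) Define $\iota:\mathbb Z/M\to\mathbb Z/L$ by lifting each primary component to its least nonnegative representative. Then $U\circ\iota=U$.

Consider a component $\mathbb Z/p^a$ of $\mathbb Z/M$, allowing $a=0$. The preimage of a class modulo $p^l$ is a class modulo $p^l$ if $l\le a$, and has at most one point if $l>a$. So each $\iota^{-1}(P_j)$ is admissible or empty. Composing the decomposition with $\iota$ proves both parts. ∎

## 6 Main Result

**Theorem 6.1 (Minimal SiLU realization is undecidable)** *For every recursively enumerable $S\subset\mathbb N$ there are an integer $N$ and a line of functions $\phi_t=\phi+t\chi$, real analytic on $\mathbb R$, with the following properties for $t\in\mathbb N$.*

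1. *$\phi_t$ is an explicit self-conjugate $\rho$-network with at most $2N+4$ neurons, computable from $t$.*
2. *If $t\in S$, then $\phi_t$ is such a network with at most $2N$ neurons.*
3. *If $t\notin S$, then $\delta^c_\rho(\phi_t)>2N$.*

*In particular, no algorithm computes $\delta^c_\rho$, or the least number of neurons with complex parameters, for explicit self-conjugate $\rho$-networks.*

**Proof** Apply lemma 3.1 with $m=1$, and put $\nu=3n$. Choose distinct primes $p_1,\dots,p_\nu,q_1,\dots,q_\nu$ greater than $3\nu+2$. Let $M$ be their product. Vectors in $\mathbb C^2$ are treated as columns.

(Projections) For $k\ne l$, let $\Pi(k,l)$ be the projection onto $(1,k)$ along $(1,l)$, and let $K$ be a shear:

$$\Pi(k,l)=\frac1{k-l}\begin{bmatrix}-l&1\\-kl&k\end{bmatrix},\qquad K=\begin{bmatrix}1&0\\M&1\end{bmatrix}.$$

Consider the following equations in $2\times2$ matrices $\Pi_1,\dots,\Pi_\nu$:

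$$2\Pi_{n+j}=\Pi_jK,\qquad 2(I-\Pi_{2n+j})=(I-\Pi_j)K^{-1}\qquad(1\le j\le n), \tag{6.1}$$

$$-\sum_{j=1}^n\gamma_j\Pi_j\begin{bmatrix}1\\0\end{bmatrix}=\begin{bmatrix}u(t)-\gamma/2\\M(v-\gamma/4)\end{bmatrix}. \tag{6.2}$$

We claim two things.

(a) If $t\in S$, there is a solution in which every $\Pi_j$ is of the form $\Pi(k,l)$ with $k,l\in M/2+M\mathbb Z$.

(b) If there is a solution in which every $\Pi_j$ is $0$, $I$, or $\Pi(k,l)$ with $k,l\in\frac12\mathbb Z$, then $t\in S$.

For $k=M(X+\frac12)$ and $l=M(X-\frac12)$, direct calculation gives

$$\Pi(k,l)K=2\Pi(k,l-M),\qquad (I-\Pi(k,l))K^{-1}=2\big(I-\Pi(k+M,l)\big),$$

$$-\Pi(k,l)\begin{bmatrix}1\\0\end{bmatrix}=\begin{bmatrix}X-\frac12\\M(X^2-\frac14)\end{bmatrix}.$$

When $\Pi_1,\dots,\Pi_n$ have this form, with parameters $X_1,\dots,X_n$, equation (6.2) says exactly that the $X_j$ solve (3.1). This proves (a).

For (b), let $j\le n$. If $\Pi_j=I$, then $\Pi_{n+j}=K/2$. If $\Pi_j=0$, then $I-\Pi_{2n+j}=K^{-1}/2$. Neither matrix is idempotent, so $\Pi_j=\Pi(k,l)$. Then $\Pi_{n+j}$ is an idempotent of rank one, and

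$$2=\operatorname{tr}(\Pi_jK)=1+\frac M{k-l}.$$

Thus $k-l=M$, and $\Pi_j$ has the above form with $X_j=k/M-\frac12\in\frac1{2M}\mathbb Z$. As $2M$ is squarefree, part 2 of lemma 3.1 gives $t\in S$.

Each column of an equation in (6.1) is an equation $\sum_j\Pi_jz_j=z_0$ with rational vectors $z_j$. Multiply these $4n$ equations by real algebraic numbers that are linearly independent over $\mathbb Q$ modulo the rational span of the $\gamma_j,u_0,u_1,v$. Add the results to (6.2). This gives a single equation

$$\sum_{j=1}^\nu\Pi_jw_j=w_0(t), \tag{6.3}$$

which for rational matrices is equivalent to (6.1)–(6.2). Only $w_0$ depends on $t$, and it does so affinely.

Every $\Pi_j$ occurs in (6.1) with an invertible coefficient matrix. Hence no nonzero rational row vector annihilates $w_j$. In other words, none of $w_1,\dots,w_\nu$ is a multiple of a rational vector.

(The function) Define *marked* points $y_0,\dots,y_{3\nu+1}$ of $\mathbb Z/M$ by requiring $y_h\equiv h$ modulo each prime factor of $M$, with the exceptions

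$$y_j\equiv0\pmod{p_jq_j},\qquad y_0\equiv-1\pmod{q_j}\qquad(1\le j\le\nu).$$

An admissible progression other than $\mathbb Z$ then contains either at most one marked point, or exactly a pair $y_0,y_j$ with $1\le j\le\nu$. The marked points of $p_j\mathbb Z$ are $y_0$ and $y_j$. The only marked point of $q_j\mathbb Z$ is $y_j$.

Define $U_t:\mathbb Z/M\to\mathbb R^2$ on the marked points by

$$U_t(y_0)=w_0(t),\qquad U_t(y_j)=w_j\quad(1\le j\le\nu),\qquad U_t(y_h)=0\quad(h>\nu).$$

There are $J=M-3\nu-2$ unmarked points. As the $2J$ coordinates of $U_t$ at these points, take fixed real algebraic numbers that are linearly independent over $\mathbb Q$ modulo $V$. Here $V$ is the finite-dimensional rational span of the coordinates of all the $w_j$ and all the $w_0(t)$, $t\in\mathbb N$.

Regard $U_t$ as a periodic function on $\mathbb Z$, and extend it by zero to $\mathbb Q$. Put

$$\phi_t=\phi_{U_t},\qquad N=2J+2\nu.$$

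The function $U_t$ is supported on at most $J+\nu+1$ classes modulo $M$. Using two simple terms for each class proves 1.

(Upper bound) Let $t\in S$, and take the solution given by (a). Every element of $M/2+M\mathbb Z$ is a centre of each $p_j\mathbb Z$ and each $q_j\mathbb Z$, because $M$ is odd. So

$$\sum_{j=1}^\nu\Big(\Pi_jw_j\,1_{p_j\mathbb Z}+(I-\Pi_j)w_j\,1_{q_j\mathbb Z}\Big)$$

consists of $2\nu$ simple terms. By (6.3) it agrees with $U_t$ at all marked points. Correct it at each unmarked point with two more simple terms. The total cost is $N$, which proves 2.

(Lower bound) Suppose that $\delta^c_\rho(\phi_t)\le2N$. By lemmas 5.2 and 5.3, $U_t$ is a complex linear combination of at most $N$ vectors $(1,k)1_P\in\mathbb Q^{2M}$, with $P$ admissible and $k\in\frac12\mathbb Z$. Let $W$ be their rational span.

Any $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$, applied coordinatewise, sends $U_t$ into $W$. Choose maps that vanish on $V$ and on all but one of the $2J$ independent numbers. This shows that $W$ contains all $2J$ coordinate vectors at the unmarked points.

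The restriction of $W$ to the marked points therefore has dimension at most $N-2J=2\nu$. So, on the marked points, $U_t$ is a combination of at most $2\nu$ of our vectors.

In this combination, the terms with $P=\mathbb Z$ add up to a constant. If that constant were nonzero, each of the $2\nu+1$ points $y_h$ with $h>\nu$ would need a term of its own to cancel it. So the constant is zero, and we discard these terms.

For $1\le j\le\nu$, the vector $w_j$ is not a multiple of any $(1,k)$ with $k$ rational. Thus $y_j$ lies in the progressions of at least two remaining terms, with different values of $k$. No remaining progression contains two of the points $y_1,\dots,y_\nu$. Hence there are exactly two terms for each $j$, and there are no others.

The values of these two terms at $y_j$ are $\Pi(k,l)w_j$ and $\Pi(l,k)w_j$, for some distinct $k,l\in\frac12\mathbb Z$. Their joint contribution at $y_0$ is $\Pi_jw_j$, where $\Pi_j$ is $0$, one of these two projections, or $I$, according as none, one or both of the progressions contain $y_0$. Evaluation at $y_0$ now gives (6.3). By (b), $t\in S$. ∎

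## 7 The Standard Sigmoid

The factor $x$ in $\rho(x)=xs(x)$ is what makes the problem undecidable. Without it the problem is solvable, though still hard.

**Theorem 7.1**

1. *For explicit $s$-networks, $\delta^c_s$ is computable and equals the least number of neurons with complex parameters.*
2. *For explicit $\rho$-networks, one can compute a number $\kappa$ with $\kappa\le\delta^c_\rho\le2\kappa$.*
3. *Computing $\delta^c_s$ is NP-hard, even for explicit self-conjugate networks with integer output weights.*

**Proof**

(Computability) The poles of an explicit network lie in finitely many disjoint sets $\Lambda_\alpha=i\alpha+2\pi i\mathbb Q$ with $\alpha\in\mathbb Q$. In the coordinate $x=i\alpha+2\pi iy$, the neurons belonging to $\Lambda_\alpha$ determine a function $U_\alpha$ as in section 5. For $\rho$ it is $\mathbb C^2$-valued. For $s$ we write these neurons as $(2\pi i)^{-1}\sum w_jf_{P_j}$ and take the scalar function $U_\alpha=\sum w_j1_{P_j}$. In both cases its values are algebraic.

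Let $\kappa(U)$ be the least number of terms in a decomposition of $U$, and put $\kappa=\sum_\alpha\kappa(U_\alpha)$. The residue comparison in lemma 5.2 shows that every commuting realization has at least $\kappa(U_\alpha)$ blocks belonging to $\Lambda_\alpha$. (For $s$, only the constant coefficients of the $R_j$ are used.) Conversely, (5.2) gives a network with $\kappa$ neurons for $s$, and one with $2\kappa$ neurons for $\rho$.

After rescaling $y$, part 1 of lemma 5.3 applies to $U_\alpha$. So $\kappa(U_\alpha)$ is found by finitely many rank computations. This proves 1 and 2.

(Hardness) Given a graph with $e$ edges and three distinguished vertices $1,2,3$, it is NP-hard to find the least number $C$ of edges whose deletion separates these vertices from one another [2].

Attach an unknown $\xi_a$ to each vertex. List the equation $\xi_a-\xi_{a'}=0$ for each edge $\{a,a'\}$, followed by $e+1$ copies each of $\xi_2-\xi_1=1$ and $\xi_3-\xi_2=1$. The least number of violated equations is $C$. Indeed, an assignment violating at most $e$ equations gives the three vertices distinct values, so its violated edges form a cut. Conversely, any cut yields an assignment that violates only edges of the cut.

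Choose distinct primes $p,q$ of polynomial size, with $p$ at least the number of vertices and $q\ge3e+2$. View $\mathbb Z/pq$ as a $p\times q$ array. The admissible progressions are its cells, its rows, its columns and the whole array.

If the $j$-th equation is $\xi_a-\xi_{a'}=\varepsilon$, mark the cells $(a,j)$ and $(a',j)$, and put $g_0(a,j)=\varepsilon$. Put $g_0=0$ elsewhere. Let $W$ be spanned by the indicator functions of the rows, the columns and the unmarked cells. Select a basis $g_1,\dots,g_J$ of $W$ from these functions, and set

$$U=\sum_{h=0}^JB^hg_h,\qquad B=(pq+1)!.$$

A subspace of $\mathbb C^{pq}$ that is spanned by $0$–$1$ vectors and contains $U$ must contain every $g_h$. To see this, note that by Cramer's rule it is cut out by integer linear forms $\lambda$ with coefficients of size at most $(pq)!$. For such a form $|\lambda(g_h)|<B$. So $\sum B^h\lambda(g_h)=0$ forces every $\lambda(g_h)$ to vanish.

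By lemma 5.3, it follows that $\kappa(U)-J$ is the least number of marked cells whose span contains $g_0$ modulo $W$. This is the least number of marked cells at which $g_0(a,j)\ne\xi_a+\eta_j$, over all choices of $\xi$ and $\eta$. In column $j$, the value $\eta_j$ can match both marked cells if the $j$-th equation holds, and only one otherwise. Hence $\kappa(U)=J+C$.

Finally, let

$$\psi(x)=\sum_{r=0}^{pq-1}U(r)\,s\Big(\frac{x-i-2\pi i(r+pq/2)}{pq}\Big).$$

The network $\psi+\bar\psi$ can be written down in polynomial time, and $\delta^c_s(\psi+\bar\psi)=2(J+C)$. ∎

## 8 Conclusions and Related work

Questions Q3 and Q4 of [8] have no general algorithmic answer over $\mathbb C$, even for one elementary sigmoid and one line of target functions. The extension to input weights proposed in section 2.1 of [8] meets the same obstacle, in the commuting case, for an activation function in everyday use.

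The closest work known to us concerns real parameters. Farrugia-Roberts [4], building on Sussmann [12], computes the least width of a real $\tanh$ network efficiently, and proves NP-completeness when the parameters may be perturbed. Theorem 7.1 shows that with conjugate thresholds the exact problem is already hard. Lee [9] proves NP-hardness of neuron minimization for ReLU networks with two hidden layers. Hankala, Hannula, Kontinen and Virtema [6] prove that training is undecidable with sinusoidal activations on general architectures. Our networks have one input and one hidden layer, and the function is supplied together with a representation.

Several ingredients are borrowed.

- Reading a network from its poles is the method of Fefferman [5]. Vlačić and Bölcskei [13] study the real linear relations among neurons.
- Detecting integers through periodicity in undecidability proofs goes back to Richardson [11].
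- Branches of the matrix logarithm serve as integer variables in the NP-hardness results of Cubitt, Eisert and Wolf [1].
- The replacement of monomials by new unknowns in lemma 3.1 is Skolem's device; see [10].
- The padding in sections 6 and 7 resembles the substitution arguments used for tensor rank [7].

Our undecidability proofs use exact equality, nonreal thresholds and irrational algebraic output weights. We do not know whether theorem 6.1 holds with rational output weights, or whether the factor two in theorem 7.1 is the best that an algorithm can achieve.
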